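\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{indentfirst}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EB}{\mathbb{E}_{B_n}}
\newcommand{\psihat}{\widehat{\psi}}
\newcommand{\khat}{\widehat{k}^{\mathrm{po}}}
\newcommand{\ktilde}{\widetilde{k}^{\mathrm{po}}}
\newcommand{\thetahat}{\widehat{\theta}_n^{\mathrm{po}}}
\newcommand{\thetatilde}{\widetilde{\theta}_n^{\mathrm{po}}}
\newcommand{\thetatrue}{\widetilde{\theta}_n}
\newcommand{\rhat}{\widehat{r}_n}
\newcommand{\rtilde}{\widetilde{r}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\title{A Midpoint Proof of the Oracle Inequality for the\\
Super Learner on Split Pseudo-Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
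For right-censored data, Cwiling, Perduca and Bouaziz showed that the super learner based on split pseudo-observations performs nearly as well as the best algorithm in its library. We give a short, self-contained proof of their theorem, including its constants and both of its asymptotic conclusions. The candidate learners are compared two at a time, through their midpoint. An elementary inequality between two real numbers then yields one exponential moment bound, from which every part of the theorem follows. The argument needs no description of the risk minimizer, no variance bound for the excess loss, no concentration inequality and no integration of tails.

\textbf{Keywords:} Cross-validation, oracle inequality, super learner, pseudo-observations, RMST.
\end{abstract}

\section{Introduction}

The Restricted Mean Survival Time (RMST) given the covariates is the best predictor, in mean square, of a time to event truncated at a fixed horizon. Under right-censoring, it can be estimated by regressing pseudo-observations on the covariates \citep{andersen2004}. Many regression algorithms are available for this task, and the super learner \citep{vdlaan2007} chooses among them by cross-validation. \citet{cwiling2024} introduced split pseudo-observations in order to justify this choice. Their main result, Theorem~2, is an oracle inequality for the selected learner together with two statements of asymptotic optimality.

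Their proof adapts that of \citet{dudoit2005} and has five steps. The risk minimizer is identified as a conditional expectation. The variance of the excess loss relative to this minimizer is bounded by its mean. The excess risk of the selected learner is decomposed so as to isolate two shifted empirical processes. Each process is controlled by Bernstein's inequality, after the variance has been eliminated from the exponent. Finally, the tails are integrated beyond an optimized threshold. \citet{vdvaart2006} keep the first three steps and gather the last two into a general maximal inequality. For a single split of the data, related proofs are given by \citet[Theorem~7.1]{gyorfi2002}, \citet{blanchard2006}, \citet[Corollary~8.8]{massart2007} and \citet{maillard2021}. The last two are the closest to ours, since they work with the difference between the losses of two candidates. They still rely on Bernstein's inequality and on a variance condition relative to the risk minimizer.

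In this work, we replace the five steps by one inequality between real numbers, Lemma~\ref{lem:midpoint}. It bounds the exponential of the difference between two squared residuals by an affine function of three squared residuals: those of two candidates and that of their midpoint. Upon integration, each square becomes a risk. All we need to know about the optimal risk is then that a midpoint cannot improve on it. Summing over pairs of candidates treats the selected learner and the oracle at once, although both depend on every fold.

The tools are classical. Exponential moments indexed by pairs of predictors underlie the relative PAC-Bayesian bounds of \citet{audibert2004} and \citet[Section~1.4]{catoni2007}. Midpoints are a standard way to exploit the curvature of a loss over a convex class \citep[see][]{bartlett2006}. The use of Jensen's inequality to average dependent blocks goes back to \citet{hoeffding1963}, and was applied to cross-validation by \citet{blum1999} and \citet{cornec2010}. Our contribution is to arrange these ideas so that the intermediate results above are no longer needed.

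Split pseudo-observations are recalled in Section~\ref{sec:pobs}. The theorem and its corollary on the true event times are stated in Section~\ref{sec:SL} and discussed in Section~\ref{sec:conclusion}. Section~\ref{sec:proofs} contains the proofs.

\section{Pseudo-observations}\label{sec:pobs}

Let $T^*$ be an event time, $C$ a censoring time and $Z\in\mathbb{R}^d$ a vector of covariates. The data $O_1,\dots,O_n$ are independent copies of $O=(T^*\wedge C,\mathbf{1}\{T^*\le C\},Z)$, whose law is denoted by $P$. For a horizon $\tau>0$, the RMST is $\psi^*(Z)=\E[T^*\wedge\tau\mid Z]$.

Given a subsample $D$ of size $n_1$, \citet{cwiling2024} attach to an observation $O$ outside $D$ the \textit{split pseudo-observation}
\[
\Gamma_O(D)=(n_1+1)\int_0^\tau \widehat S_{D\cup\{O\}}(t)\,dt-n_1\int_0^\tau \widehat S_D(t)\,dt,
\]
where $\widehat S_D$ is the Kaplan-Meier estimator built from $D$. Apart from boundedness, Theorem~\ref{thm:main} uses a single feature of this definition: once $D$ is fixed, $\Gamma_O(D)$ is a function of $O$ alone.

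\section{Super Learner}\label{sec:SL}

A cross-validation scheme is a random vector $B_n\in\{0,1,2\}^n$, independent of the data. Each of its possible values $b$ cuts the sample into a training set $D_b^0$, a Kaplan-Meier set $D_b^1$ of size $n_1=\lfloor np_{1,n}\rfloor$ and a validation set $D_b^2$ of size $n_2=\lfloor np_{2,n}\rfloor\ge1$. The symbol $\EB$ stands for the average over $B_n$ with the data held fixed. The library contains $K_n$ candidate learners, and $\psihat_{k,b}$ is the function of $Z$ returned by the $k$-th learner when trained on $D_b^0$. From now on, $O$ is independent of the data and of $B_n$, and $\int\cdots dP$ denotes integration over $O$ only.

\subsection{Risk on the pseudo-observations}

On the split $b$, define the risk of a function $\psi$ and the validation error of the $k$-th learner by
\[
\Theta_b(\psi)=\int\big(\Gamma_O(D_b^1)-\psi(Z)\big)^2dP,
\qquad
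\widehat\Theta_b(k)=\frac1{n_2}\sum_{i:\,b(i)=2}\big(\Gamma_{O_i}(D_b^1)-\psihat_{k,b}(Z_i)\big)^2.
\]
Averaging over the splits gives the estimated risk, the conditional risk and the optimal risk,
\begin{equation}\label{eq:risks}
\thetahat(k)=\EB\widehat\Theta_{B_n}(k),\qquad
\thetatilde(k)=\EB\Theta_{B_n}(\psihat_{k,B_n}),\qquad
\theta_1^*=\EB\inf_\psi\Theta_{B_n}(\psi).
\end{equation}
The infimum runs over all measurable functions. This is the optimal risk used by \citet{cwiling2024}, who take as minimizer the conditional mean of the pseudo-observation on each split.

The cross-validated selector $\khat$ minimizes $\thetahat$ and the oracle selector $\ktilde$ minimizes $\thetatilde$. Both are functions of the data only. Their excess risks
\[
\rhat=\thetatilde(\khat)-\theta_1^*,\qquad \rtilde=\thetatilde(\ktilde)-\theta_1^*
\]
satisfy $0\le\rtilde\le\rhat$. The finite sample and asymptotic results below are those of Theorem~2 in \citet{cwiling2024}. We derive them from the exponential bound, which is stated first.

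\begin{theorem}\label{thm:main}
Assume that, for some constant $M>0$ and for all $n$ and $k$,
\begin{equation}\label{eq:bounded}
|\Gamma_O(D^1_{B_n})|\le M\quad\text{and}\quad|\psihat_{k,B_n}(Z)|\le M\quad\text{almost surely.}
\end{equation}
\begin{description}
\item[Exponential bound.] For every $\gamma>0$, with $c_0=32M^2(1+\gamma)^2/\gamma$,
\begin{equation}\label{eq:exp}
\E\exp\Big(\frac{n_2}{c_0}\big(\rhat-(1+2\gamma)\rtilde\big)\Big)\le K_n^2.
\end{equation}
\item[Finite sample result.] For every $\gamma>0$, with $c(M,\gamma)=2(1+\gamma)^2(8M^2/3+16M^2/\gamma)$,
\begin{equation}\label{eq:finite}
0\le\E[\rhat]\le(1+2\gamma)\E[\rtilde]+2c(M,\gamma)\frac{1+\log K_n}{np_{2,n}}.
\end{equation}
\item[Asymptotic results.] Put $\varepsilon_n=\log(K_n)/(np_{2,n})$ and let $n\to\infty$. Then
\begin{align}
\frac{\varepsilon_n}{\E[\rtilde]}\to0\quad&\Longrightarrow\quad\frac{\E[\rhat]}{\E[\rtilde]}\to1,\label{eq:asym1}\\
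\frac{\varepsilon_n}{\rtilde}\to0\text{ in probability}\quad&\Longrightarrow\quad\frac{\rhat}{\rtilde}\to1\text{ in probability.}\label{eq:asym2}
\end{align}
\end{description}
\end{theorem}

The original statement also assumes independent censoring and restricts $\tau$. These conditions matter only for passing from the pseudo-observations to the event times, which we do next.

\subsection{Risk on the true event times}

Let $\thetatrue(k)$ and $\theta^*$ be defined like $\thetatilde(k)$ and $\theta_1^*$, with $T^*\wedge\tau$ in place of the pseudo-observation and the law of $(T^*,Z)$ in place of $P$. Let $\widetilde k$ minimize $\thetatrue$. The two notions of risk differ because of the bias
\[
\beta_n(Z)=\E\big[\Gamma_O(D^1_{B_n})\mid Z,D^1_{B_n},B_n\big]-\psi^*(Z),
\]
through the quantity
\[
\phi_{n_1}(k)=\EB\int\Big(\beta_n(Z)^2+2\big(\psi^*(Z)-\psihat_{k,B_n}(Z)\big)\beta_n(Z)\Big)dP.
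\]
Corollary~2.1 of \citet{cwiling2024} takes as an input that $\beta_n(Z)\to0$ in probability, a property they draw from \citet{jacobsen2016} under independent censoring. We recover that corollary from the same input, which we list as a hypothesis.

\begin{corollary}\label{cor:true}
Assume~\eqref{eq:bounded} with $M\ge\tau$.
\begin{description}
\item[Finite sample result.] For every $\gamma>0$,
\begin{align*}
0\le\E[\thetatrue(\khat)-\theta^*]
&\le(1+2\gamma)\E[\thetatrue(\ktilde)-\theta^*]
+\E\big[(1+2\gamma)\phi_{n_1}(\ktilde)-\phi_{n_1}(\khat)\big]\\
&\quad+2c(M,\gamma)\frac{1+\log K_n}{np_{2,n}}.
\end{align*}
\item[Asymptotic results.] If $\varepsilon_n\to0$ and $\beta_n(Z)\to0$ in probability, then $\thetatrue(\khat)-\thetatrue(\widetilde k)$ tends to $0$ in mean and in probability.
\end{description}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Comparing candidates through their midpoints reduces the oracle inequality to a computation on two residuals. It also gives slightly more than the original theorem. The bound~\eqref{eq:exp} provides exponential tails for any law of $B_n$, and its constant $c_0$ is $c(M,\gamma)$ without the term $8M^2/3$.

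Moreover, the proof of Theorem~\ref{thm:main} is unchanged if the infimum in~\eqref{eq:risks} is restricted to a class, possibly depending on $D_b^0$ and $D_b^1$, that contains the candidates and their pairwise midpoints. Excess risks may thus be measured from the best convex combination of the candidates on each split. They may also be measured within a convex parameter space that contains the candidates but not the conditional mean of the pseudo-observations.

Like the original proof, ours relies on the bound~\eqref{eq:bounded} and on the conditional independence within a validation set. It therefore does not cover the standard jackknife pseudo-observations.

\section{Technical Results}\label{sec:proofs}

\begin{lemma}\label{lem:midpoint}
Let $\gamma>0$ and $c_0=32M^2(1+\gamma)^2/\gamma$. For all $u,v\in[-2M,2M]$,
\begin{equation}\label{eq:midpoint}
\exp\Big(\frac{1+\gamma}{c_0}(u^2-v^2)\Big)
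\le1+\frac1{c_0}\bigg((1+2\gamma)u^2-v^2-2\gamma\Big(\frac{u+v}2\Big)^2\bigg).
\end{equation}
\end{lemma}

\begin{proof}
The exponent $x=(1+\gamma)(u^2-v^2)/c_0$ satisfies $|x|\le1/8$, so that $e^x\le1+x+x^2$. It remains to note that, since $(u+v)^2\le16M^2$,
\[
x^2\le\frac{\gamma}{c_0}\,\frac{(u-v)^2}{2}
=\frac{\gamma}{c_0}\bigg(u^2+v^2-2\Big(\frac{u+v}2\Big)^2\bigg).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Delta=\rhat-(1+2\gamma)\rtilde$ and $r_b(k)=\Theta_b(\psihat_{k,b})-\inf_\psi\Theta_b(\psi)$.

\paragraph{Exponential bound.}
Fix a split $b$ and two indices $j,k$, and condition on $D_b^0$ and $D_b^1$. Apply Lemma~\ref{lem:midpoint} to the residuals
\[
u=\Gamma_O(D_b^1)-\psihat_{j,b}(Z),\qquad v=\Gamma_O(D_b^1)-\psihat_{k,b}(Z).
\]
Their average is the residual of the midpoint $(\psihat_{j,b}+\psihat_{k,b})/2$, whose risk is at least $\inf_\psi\Theta_b(\psi)$. Integrating~\eqref{eq:midpoint} and using $1+y\le e^y$, we get
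\[
\int\exp\Big(\frac{1+\gamma}{c_0}(u^2-v^2)\Big)dP
\le\exp\Big(\frac{(1+2\gamma)r_b(j)-r_b(k)}{c_0}\Big).
\]
The $n_2$ validation observations are conditionally i.i.d.\ with law $P$. Raising this inequality to the power $n_2$ therefore shows that
\[
W_b(j,k)=\frac{n_2}{c_0}\Big(r_b(k)-(1+2\gamma)r_b(j)+(1+\gamma)\big(\widehat\Theta_b(j)-\widehat\Theta_b(k)\big)\Big)
\]
satisfies $\E\, e^{W_b(j,k)}\le1$, conditionally and hence unconditionally. Now $\thetahat(\ktilde)\ge\thetahat(\khat)$ by the definition of $\khat$. Together with the convexity of the exponential, this gives
\[
e^{n_2\Delta/c_0}\le\exp\big(\EB W_{B_n}(\ktilde,\khat)\big)\le\EB\sum_{j,k=1}^{K_n}e^{W_{B_n}(j,k)}.
\]
Taking expectations proves~\eqref{eq:exp}.

\paragraph{Finite sample result.}
By~\eqref{eq:exp} and Jensen's inequality,
\begin{equation}\label{eq:mean}
\E[\Delta]\le\frac{2c_0\log K_n}{n_2}.
\end{equation}
Since $c_0\le c(M,\gamma)$, only the rounding in $n_2=\lfloor np_{2,n}\rfloor$ needs attention. If $\log K_n\le n_2$, then~\eqref{eq:finite} follows from
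\[
\frac{\log K_n}{n_2}\le\frac{1+\log K_n}{1+n_2}\le\frac{1+\log K_n}{np_{2,n}}.
\]
Otherwise the last fraction exceeds $1$, and~\eqref{eq:finite} holds because $\rhat\le4M^2\le2c(M,\gamma)$.

\paragraph{Asymptotic results.}
As $n_2\ge1$, we have $np_{2,n}\le2n_2$, whence $\log(K_n)/n_2\le2\varepsilon_n$. By~\eqref{eq:mean},
\[
1\le\frac{\E[\rhat]}{\E[\rtilde]}\le1+2\gamma+4c_0\frac{\varepsilon_n}{\E[\rtilde]}.
\]
Letting $n\to\infty$ and then $\gamma\to0$ proves~\eqref{eq:asym1}.

Next, let $t>2$. If $K_n\ge2$, Markov's inequality and~\eqref{eq:exp} give $\Prob(\Delta>2tc_0\varepsilon_n)\le K_n^{2-t}\le2^{2-t}$. If $K_n=1$, this probability is zero because $\rhat=\rtilde$. In both cases,
\[
\Prob\big(\rhat>(1+3\gamma)\rtilde\big)=\Prob(\Delta>\gamma\rtilde)\le2^{2-t}+\Prob(2tc_0\varepsilon_n>\gamma\rtilde).
\]
Under the hypothesis of~\eqref{eq:asym2}, the last term tends to $0$. Since $t$ is arbitrary, the left-hand side tends to $0$ for every $\gamma>0$. As $\rhat\ge\rtilde$, this proves~\eqref{eq:asym2}.\qed

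\subsection{Proof of Corollary~\ref{cor:true}}

Under a quadratic loss, the excess risk is the mean squared distance to the conditional mean. This conditional mean is $\psi^*$ for the restricted event time and $\psi^*+\beta_n$ for the pseudo-observation. Thus, for every $k$,
\begin{equation}\label{eq:transfer}
\thetatilde(k)-\theta_1^*=\EB\int\big(\psi^*+\beta_n-\psihat_{k,B_n}\big)^2dP=\thetatrue(k)-\theta^*+\phi_{n_1}(k).
\end{equation}
Substituting this identity into~\eqref{eq:finite} gives the finite sample result.

The functions $\psi^*$, $\psi^*+\beta_n$ and $\psihat_{k,B_n}$ are bounded by $M$, so $|\phi_{n_1}(k)|\le4M\,\EB\int|\beta_n|\,dP$ for all $k$. Using~\eqref{eq:transfer} and $\thetatilde(\widetilde k)\ge\thetatilde(\ktilde)$, we obtain
\[
0\le\thetatrue(\khat)-\thetatrue(\widetilde k)\le\rhat-\rtilde+8M\,\EB\int|\beta_n|\,dP.
\]
By~\eqref{eq:mean} and $\rtilde\le4M^2$, the right-hand side has mean at most $8\gamma M^2+4c_0\varepsilon_n+8M\,\E|\beta_n(Z)|$. Since $|\beta_n|\le2M$, convergence in probability implies $\E|\beta_n(Z)|\to0$. Letting $n\to\infty$ and then $\gamma\to0$ gives convergence in mean, and hence in probability.\qed

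\end{document}
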